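# Ranked, Not Rated: A Sharp Threshold for Useful Reward Tilting from Surrogate Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate mixing steers a generative model with a learned combination of cheap rewards that stands in for an expensive oracle. With unlimited numerical feedback, steering can improve the expected oracle reward as soon as the surrogates explain any of its variance. We determine how much they must explain when the feedback consists of Plackett–Luce rankings of independent candidates, which the learner sees only through their surrogate scores. Let the oracle have range at most $\Delta$ in units of the ranking noise, and let the surrogates leave at most a fraction $\eta$ of its variance unexplained. As $\Delta\to\infty$, with unlimited data, the worst-case threshold for a positive reward gain is
$$\eta=(1+o(1))\sqrt{8/\log\Delta}.$$
Below it, a learner that knows $\Delta$ and $\eta$ obtains a positive gain from pairwise comparisons. Above it, we construct finitely many oracles with identical ranking laws at every group size, such that every nonconstant composition, at every tilt strength, lowers the expected reward under one of them. For $\Delta^{-4}\le\eta=o(1/\sqrt{\log\Delta})$, the best guaranteed correlation with the oracle is $(1+o(1))/\sqrt{\log\Delta}$, against $\sqrt{1-\eta}$ for numerical feedback. Finally, for every group size, the population Plackett–Luce fit can lower the reward at small tilt strength already when $\eta=O(\log\Delta/\Delta)$.

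## 1 Introduction

The reward that matters in an application is often too expensive to evaluate during generation. A practical alternative is to collect oracle feedback once, learn a function of several cheap surrogate rewards, and tilt the generator by that function. Sargood et al. (2026) develop this approach in MARTINI, for both numerical and ranking feedback.

Their analysis gives different guarantees in the two regimes. With numerical feedback, any predictor that beats a constant in squared error gives a positive reward gain at small tilt strength. Weak surrogates are therefore enough. With rankings, the guarantee contains an extra term: the distance between the population Plackett–Luce (PL) fit and the conditional mean of the oracle. This term vanishes for perfect surrogates in a realizable class, but is otherwise left uncontrolled. It could reflect a poor choice of loss, or information that rankings do not contain. This leads to the question: *How informative must the surrogates be before rankings can guarantee that steering helps?*

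**Present work.** We answer this question, including the leading constant, for oracles of large range. Our contributions are:

1. **Methods.** We study a maximin composition that uses only pairwise comparison probabilities. It attains the threshold, so longer rankings do not change the leading constant.
2. **Theory.** For oracle range $\Delta\to\infty$ and unlimited data, the threshold on the unexplained variance fraction is $(1+o(1))\sqrt{8/\log\Delta}$. In particular, if the oracle is only assumed bounded, no explained fraction below one guarantees a gain.
3. **Results.** We give three explicit constructions. They show that rankings can lose most of the correlation offered by almost perfect surrogates, that every form of surrogate steering can be unsafe, and that PL fitting can fail far below the threshold.

## 2 Background and Preliminaries

**Notation.** Let $p_1$ be the base law, $R^*$ a bounded nonconstant oracle reward, and $\mathbf R$ the vector of surrogates. Moments and $L^2$ norms are taken under $p_1$ unless stated otherwise. Write
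$$\sigma^2=\operatorname{Var}(R^*),\qquad \mu=\mathbb E[R^*\mid\mathbf R],\qquad v=\operatorname{Var}(R^*\mid\mathbf R),\qquad \bar v=\mathbb E v .$$
We identify a composition $g$ with the score $g\circ\mathbf R$. Its Pearson correlation with $R^*$ is $\mathrm{PCC}(g)$, which we set to zero for constant $g$. Positive and negative parts are $x_\pm=\max(\pm x,0)$. Logarithms are natural.

### 2.1 Reward tilting

At strength $\beta>0$, a bounded composition induces the tilt $q_g\propto p_1e^{\beta g}$. Its *reward gain* is $\mathbb E_{q_g}R^*-\mathbb E_{p_1}R^*$. As $\beta\downarrow0$, the gain is $\beta\operatorname{Cov}(g,R^*)+O(\beta^2)$, and $\mathrm{KL}(q_g\|p_1)=\beta^2\operatorname{Var}(g)/2+O(\beta^3)$. Thus $\mathrm{PCC}(g)$ is the fraction of the oracle tilt's gain that $g$ obtains at the same small KL budget.

Positive correlation also gives a gain at any prescribed strength. If $g$ is centered and $c=1/(2\|g\|_\infty)$, the composition $\beta^{-1}\log(1+cg)$ has gain exactly $c\operatorname{Cov}(g,R^*)$.

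### 2.2 Preference modelling

A query consists of $m\ge2$ fresh independent candidates from $p_1$. They are ranked by the PL model with utilities $R^*$. Equivalently, one adds independent standard Gumbel variables to the rewards and sorts in decreasing order (Yellott, 1977). A third description gives candidate $x$ an exponential clock of rate $e^{R^*(x)}$ and sorts by arrival time.

## 3 Method

### 3.1 Problem Setup

An *instance* is a joint law of $(\mathbf R,R^*)$. For $0\le\eta<1$, let $\mathcal P(\Delta,\eta)$ consist of the instances with
$$\operatorname{ess\,sup}R^*-\operatorname{ess\,inf}R^*\le\Delta,\qquad \bar v\le\eta\sigma^2 .$$
Here $\Delta$ bounds the range of the oracle. Since the ranking noise has unit scale, a more reliable annotator corresponds to a larger $\Delta$. Throughout, $L=\log\Delta$.

The *ranking law* at size $m$ is the joint law of the $m$ surrogate vectors and their ranking. A *ranking learner* knows $\Delta$, $\eta$ and the ranking laws at all sizes, and outputs a composition, possibly at random. Such a learner can simulate any finite feedback set. Our impossibility results therefore also hold at every sample size.

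The benchmark from numerical feedback is $g=\mu$, for which $\mathrm{PCC}(\mu)\ge\sqrt{1-\eta}$.

### 3.2 Constructing the composition

The ranking law at $m=2$ determines the law of $\mathbf R$ and the win margin
$$T(\mathbf r,\mathbf r')=2\Pr(\mathbf r\succ\mathbf r')-1=\mathbb E\tanh\frac{Y-Y'}2 .$$
Here $Y,Y'$ are independent draws of $R^*$ given $\mathbf R=\mathbf r$ and $\mathbf R=\mathbf r'$.

For an instance $P$, put $z_P=(\mu-\mathbb E\mu)/\sigma$. Let $\mathcal C$ be the closed convex hull in $L^2$ of the functions $z_P$, over all $P\in\mathcal P(\Delta,\eta)$ with the observed pairwise law. Define
$$g^\dagger=\operatorname*{arg\,min}_{H\in\mathcal C}\|H\| .$$
The projection inequality gives $\langle g^\dagger,z_P\rangle\ge\|g^\dagger\|^2$. Hence
$$\mathrm{PCC}(g^\dagger)\ge\|g^\dagger\|\quad\text{on every compatible instance.}\tag{1}$$
No composition has a better worst case over these instances, since a centered $g$ of unit norm has $\inf_P\langle g,z_P\rangle\le\langle g,g^\dagger\rangle\le\|g^\dagger\|$. This is the maximin principle of Abelson and Tukey (1963), applied to the oracles that the comparisons cannot exclude. The main difficulty is to decide when $\mathcal C$ contains zero.

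### 3.3 Theoretical Results

We address two questions: ***Q1.** when do rankings contain enough information for useful steering*, and ***Q2.** does PL fitting extract it?*

**Theorem 1 (Ranking threshold).** *There is a function $\varepsilon=\varepsilon(\Delta)\to0$ such that the following hold for all sufficiently large $\Delta$.*

*(i) (Reward gain.) If $\eta\le\sqrt{8/L}$, then on every instance in $\mathcal P(\Delta,\eta)$ the composition $g^\dagger$ is bounded and*
$$\mathrm{PCC}(g^\dagger)\ge\frac{1-\varepsilon}{\sqrt L}-\frac{\eta}{\sqrt8}.$$

*(ii) (Correlation ceiling.) If $\eta\ge\Delta^{-4}$, every ranking learner has expected correlation at most $(1+\varepsilon)/\sqrt L$ on some instance in $\mathcal P(\Delta,\eta)$.*

*(iii) (No safe steering.) If $\eta\ge(1+\varepsilon)\sqrt{8/L}$, then $\mathcal P(\Delta,\eta)$ contains a finite family with a common base law, a common surrogate, and identical ranking laws at all sizes. For every nonconstant composition and every $\beta>0$, the reward gain is strictly negative on some member. Every ranking learner has nonpositive expected gain on some member, even if it also chooses $\beta$.*

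Parts (i) and (iii) answer **Q1**, because the bound in (i) is positive when $\eta<(1-\varepsilon)\sqrt{8/L}$. Parts (i) and (ii) also match. For $\Delta^{-4}\le\eta=o(L^{-1/2})$, the maximin correlation is $(1+o(1))/\sqrt L$. In that regime, rankings need a KL budget about $\log\Delta$ times larger than numerical feedback to guarantee the same small gain.

**Corollary 1 (The mismatch is irreducible for every learner).** *For every $\eta\in(0,1)$ there is a finite family of bounded instances with $\bar v\le\eta\sigma^2$ and identical ranking laws, such that every composition $g$ satisfies, on some member,*
$$\operatorname{Var}(g-\mu)\ge\operatorname{Var}(\mu)\ge(1-\eta)\sigma^2,\qquad \operatorname{Var}(R^*-g)\ge\sigma^2 .$$

The gain bound in Theorem 2(ii) of Sargood et al. (2026) has a positive leading coefficient only if $\operatorname{Var}(g-\mu)<\operatorname{Var}(\mu)$. Their leading steering divergence is $\beta^2\operatorname{Var}(R^*-g)/2$, which equals $\beta^2\sigma^2/2$ without steering. By Corollary 1, no change of loss, class or group size guarantees an improvement in either quantity, even when the surrogates explain 99% of the variance.

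**Theorem 2 (PL fitting fails earlier).** *There is an absolute constant $C$ with the following property. For every $\Delta\ge30$ and $m\ge2$, there is an instance with three surrogate values, oracle range $\Delta$, and $\bar v/\sigma^2\le C\log\Delta/\Delta$ on which*
$$\operatorname{Cov}(g_{\mathrm{PL}},R^*)<0 .$$
*Here $g_{\mathrm{PL}}$ minimizes the population PL negative log-likelihood at size $m$ over compositions of range at most $\Delta$. Its gain is therefore negative for all sufficiently small $\beta>0$.*

This answers **Q2**. The fitted class is convex and has bounded range, as the analysis of Sargood et al. requires. For large $\Delta$, Theorem 1(i) gives a positive gain on the same instance.

## 4 Examples

The first two constructions share a tool, Lemma 3 in Appendix A. Give each candidate one of finitely many ordered *levels*. The lemma turns each nondecreasing function $\varphi$ of the level, with $|\varphi|\le\Delta/4$, into an oracle that is within $O(L^3)$ of $\varphi$ in $L^2$ at each level. All these oracles have exactly the same ranking laws. It therefore suffices to design monotone profiles on a scale much larger than $L^3$. Put
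$$n=\lfloor L^2-2L^{3/2}\rfloor,\qquad s=e^{\sqrt L},\qquad t_j=\frac{e^{-2j/L}}L,\qquad \alpha^2=\frac{\coth(1/(2L))}{n}=\frac{2+o(1)}L ,$$
and, for integers $r$ and $1\le i\le n$,
$$\chi_i(r)=t_i^{-1/2}\,\mathbf 1\{r\ge i\},\qquad \bar\chi=\frac1n\sum_{i=1}^n\chi_i .$$

### 4.1 Almost perfect surrogates

**Setup.** One surrogate $R\in\{-n,\dots,n\}$ has $\Pr(R\ge j)=\Pr(R\le-j)=t_j$ for $1\le j\le n$. The levels are its values. The $2n$ profiles are $s\chi_i(R)$ and $-s\chi_i(-R)$.

**Results.** Each oracle is almost a function of the surrogate. Rankings do not reveal which tail, or which quantile in that tail, carries its variance. This gives Theorem 1(ii).

### 4.2 Unsafe steering

**Setup.** One surrogate $R\in\{0,\dots,n\}$ has $\Pr(R\ge j)=t_j$ for $1\le j\le n$. Independently, a candidate is an *outlier* with probability $\gamma=\alpha/(1+\alpha)$, and is *regular* otherwise. In increasing order, the levels are the outliers with $R=n,\dots,1$, then all candidates with $R=0$, then the regular candidates with $R=1,\dots,n$. For $1\le i\le n$ and $\xi\in\{\pm1\}^n$, with $\xi_0=0$, let
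$$\varphi_{i,\xi}=\begin{cases}s\,\chi_i(R)&\text{for regular candidates},\\[2pt] -s\left(1+\dfrac{\xi_R}{4L}\right)\dfrac{\bar\chi(R)}{\alpha}&\text{for outliers.}\end{cases}$$

**Results.** The outliers account for little of any one oracle's variance. Yet they cancel the average of the $n$ signals $\chi_i$, and the signs $\xi$ turn what remains against any proposed tilt. This gives Theorem 1(iii).

### 4.3 Failure of PL fitting

**Setup.** For small $\tau>0$, use the following instance.

| $R$ | Probability | Law of $R^*$ given $R$ |
|---|---|---|
| 1 | $\tau$ | $\Delta-2$ with probability $1-1/\Delta$, otherwise $0$ |
| 2 | $200\tau\Delta\log(2\Delta)$ | $-2$ with probability $0.9$, otherwise $28$ |
| 0 | the remainder | $0$ |

**Results.** The value $R=1$ has mean reward near $\Delta$ but receives a PL score of only $O(\log\Delta)$. The more common value $R=2$ has positive mean reward and a negative score. This gives Theorem 2.

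## 5 Related work

**Reward compositions and limited feedback.** The model, and the mismatch that we study, are due to Sargood et al. (2026). Paes et al. (2026) relate reward gain to covariance and analyze proxy error. Dong et al. (2026) bound the cross-entropy lost by fitting a scalar reward on a coarse representation. We instead ask for the sign of the reward gain, over all learners.

**Hidden context and ordinal data.** Siththaranjan et al. (2024) show that Bradley–Terry fitting orders alternatives by Borda count, and that comparisons with hidden context need not identify the order of mean utilities. Whitfill and Slocum (2025) give a related impossibility result, and Bond and Lang (2019) study reversals of means under monotone rescaling. For heterogeneous Bradley–Terry annotators, Gölz et al. (2025) determine the optimal welfare distortion. Aiyer and Shao (2026) construct populations with opposite mean preferences that limited repetition cannot distinguish. The failure of comparisons to identify means is thus known. Our contribution is to show that steering can fail even when the hidden fraction of the variance tends to zero, and to find the fraction at which this begins.

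**Tools.** Abelson and Tukey (1963) study the maximin correlation with an unknown monotone sequence, whose square decays inversely with the logarithm of its length. The nested steps of Section 4.1 follow their extremal geometry. Lemma 3 adapts a device from frailty models, in which powers of a Laplace transform become exponential survival functions after a time change (Hougaard, 1986; Ridder, 1990). Our use of medians is the standard argument behind the $3/4$ bound for nontransitive random variables (Usiskin, 1964).

## 6 Conclusion

Rankings guarantee useful surrogate steering up to an unexplained variance fraction of $(1+o(1))\sqrt{8/\log\Delta}$. Pairs reach this limit, while PL fitting can fail well before it. These are asymptotic worst-case statements. The hard oracles have very large range and concentrate their variance on rare candidates, so they do not contradict the reported experiments with MARTINI. Learners that inspect raw candidates or deliberately re-query them lie outside our model. We prove consistency for finitely many surrogate values (Proposition 1), but give no sample complexity or efficient algorithm. The exact maximin correlation when $\eta$ is a fixed fraction of the threshold remains open.

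## References

- R. P. Abelson and J. W. Tukey. Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. *Ann. Math. Statist.* 34(4), 1963.
- S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
- T. N. Bond and K. Lang. The sad truth about happiness scales. *J. Polit. Econ.* 127(4), 2019.
- J. Dong, Y. Yu, and P. Poupart. The representation-rationalizability tradeoff in reward learning. arXiv:2606.00291, 2026.
- P. Gölz, N. Haghtalab, and K. Yang. Distortion of AI alignment: does preference optimization optimize for preferences? arXiv:2505.23749, 2025.
- P. Hougaard. Survival models for heterogeneous populations derived from stable distributions. *Biometrika* 73(2), 1986.
- L. M. Paes, N. Mackraz, B.-J. Theobald, and F. Danieli. Theoretical limits of language model alignment. arXiv:2605.07105, 2026.
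- G. Ridder. The non-parametric identification of generalized accelerated failure-time models. *Rev. Econ. Stud.* 57(2), 1990.
- A. Sargood, O. Gallup, G. Maierhofer, N. Ghenassia, P. Duckworth, K. Sinkovics, and A. J. Bose. Steered not stirred: effective reward tilting using surrogate reward mixing. arXiv:2610.25502, 2026.
- A. Siththaranjan, C. Laidlaw, and D. Hadfield-Menell. Distributional preference learning: understanding and accounting for hidden context in RLHF. *ICLR*, 2024.
- Z. Usiskin. Max-min probabilities in the voting paradox. *Ann. Math. Statist.* 35(2), 1964.
- P. Whitfill and S. Slocum. Beyond ordinal preferences: why alignment needs cardinal human feedback. arXiv:2508.08486, 2025.
- J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psychol.* 15(2), 1977.

## A Additional theoretical results

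**Lemma 1 (Comparisons constrain moments).** *Let $W$ be bounded, with mean $D$ and variance $V$. Put $\zeta=\mathbb E(1+e^W)^{-1}$, so that $\mathbb E\tanh(W/2)=1-2\zeta$.*

*(i) If $D>0$, then $1-2\zeta\ge(1-2\sqrt V/D)\tanh(D/2)$.*

*(ii) For $t\ge0$, we have $(\zeta-e^{-t})(D-t)_+^2\le V$.*

*(iii) If $t\ge4$, $\zeta\le t^{-2}$ and $D<0$, then $D^2\le\dfrac{1+e^{-t}}{1-2t^{-2}}\,\zeta V$.*

**Lemma 2 (A stable inequality for monotone profiles).** *Let $(a_i)$ be a finite probability vector. Let $F_i\ge0$ be nonincreasing on $(0,1)$ with $\int F_i^2\le1$. Let $0\le h_i\le F_i$ be measurable and vanish outside $[u_0,u_1]\subset(0,1)$. Put*
$$A=\sum_ia_ih_i,\quad S=\sum_ia_ih_i^2,\quad \delta=\sum_ia_i\int F_i(F_i-h_i),\quad \Lambda=\log\frac{u_1}{u_0}.$$
*Then for every $c>0$,*
$$\int A\sqrt S\ \ge\ 3c\int S-(\Lambda+4)c^3-6c\sqrt\delta .$$

**Lemma 3 (Realizing monotone profiles).** *Let $\Delta$ be large and $N\le3L^2$. For each level $k\in\{1,\dots,N\}$ there are a finitely supported random state and a number $c_k=O(L^3)$ with the following property. For every nondecreasing $\varphi:\{1,\dots,N\}\to[-\Delta/4,\Delta/4]$, there are functions $Y_{\varphi,k}$ of these states such that:*

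*(i) the values of $Y_{\varphi,1},\dots,Y_{\varphi,N}$ lie in one interval of length $\Delta$;*

*(ii) $\|Y_{\varphi,k}-\varphi(k)-c_k\|_2=O(\Delta^{-2})$, with an absolute constant;*

*(iii) for any number of independent candidates with prescribed levels, the law of their PL ranking under these rewards does not depend on $\varphi$.*

**Proposition 1 (Consistency).** *In Theorem 1(i), suppose that $\mathbf R$ takes finitely many values and has known law. There are compositions $\hat g_M$, computed from $M$ pairwise comparisons, with $\liminf_M\mathrm{PCC}(\hat g_M)\ge\|g^\dagger\|$ almost surely.*

## B Proofs

### Lemma 1 (comparisons constrain moments)

(i) Write $f(w)=\tanh(w/2)$. We claim that $|f(w)-f(D)|\le2f(D)|w-D|/D$ for all $w$. For $w\ge0$, concavity bounds the chord slope by $f(D)/D$. For $w<0$, both $f(D)$ and $f(|w|)$ are at most $f(D)\max(1,|w|/D)\le f(D)|w-D|/D$. Taking expectations proves (i).

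(ii) We have $\zeta\le\Pr(W\le t)+e^{-t}$. Apply Chebyshev's inequality when $D>t$.

(iii) Markov's inequality applied to $(1+e^W)^{-1}$ gives
$$\Pr(W\le0)\le2\zeta,\qquad \Pr(W\le1)\le4\zeta,\qquad \Pr(W\le-t)\le(1+e^{-t})\zeta .$$
By Cauchy–Schwarz on the event $W\le-t$,
$$-D=\mathbb EW_--\mathbb EW_+\le2\zeta t+\sqrt{(1+e^{-t})\zeta\,(V+D^2)}-(1-4\zeta).$$
Since $2\zeta t+4\zeta<1$, we obtain $D^2\le(1+e^{-t})\zeta V+2t^{-2}D^2$. ∎

### Lemma 2 (monotone profiles)

Put $\psi_i(u)=\int_u^1F_i(t)^2\,\frac{dt}{2\sqrt t}$. When $F_i(u)>0$,
$$\sqrt u\,F_i(u)^2+\psi_i(u)=\int_0^1\min\{F_i(t),F_i(u)\}^2\,\frac{dt}{2\sqrt t}\le\int_0^{F_i(u)^{-2}}F_i(u)^2\,\frac{dt}{2\sqrt t}=F_i(u).$$
The inequality holds because the squared minimum is at most $F_i(u)^2$, has integral at most one, and is integrated against a decreasing weight.

Let $b_i=1-h_i/F_i\in[0,1]$, with $b_i=0$ where $F_i=0$. Then
$$h_i-\sqrt u\,h_i^2\ge h_i(1-\sqrt u\,F_i)\ge(1-b_i)\psi_i .$$
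Thus $A\ge\sqrt u\,S+\sum_ia_i(1-b_i)\psi_i$. Define
$$x(u)=\frac{\sqrt{uS(u)}}c,\qquad \bar x=\min(x,3),\qquad y(u)=\frac1{2\sqrt u}\int_0^u\frac{\bar x(t)}{\sqrt t}\,dt\in[0,3].$$
Multiply the bound on $A$ by $\sqrt S$. In its second, nonnegative term use $\sqrt S\ge c\bar x/\sqrt u$. Since $\sum_ia_i\psi_i(u)\ge\int_u^1S(t)\frac{dt}{2\sqrt t}$, Fubini's theorem gives
$$\int A\sqrt S\ge c^3\int_{u_0}^{u_1}(x^3+x^2y)\frac{du}u-3c\sum_ia_i\int\frac{b_i\psi_i}{\sqrt u}\,du.\tag{2}$$

To bound the last sum, fix $\lambda\ge1$ and split the integral defining $\psi_i(u)$ at $t=\lambda u$. The part $t\le\lambda u$ contributes at most $\sqrt\lambda\sum_ia_i\int b_iF_i^2=\sqrt\lambda\,\delta$. The part $t>\lambda u$ contributes at most $\lambda^{-1/2}$, on integrating first in $u$. Since $\delta\le1$, optimizing $\lambda$ bounds the sum by $2\sqrt\delta$.

For the first term, we use the pointwise inequality
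$$x^3+x^2y-3x^2+1+(2-y)(\bar x-y)\ge0 .\tag{3}$$
For $x\le3$, its left side equals
$$\Big(y-1+\frac{x(x-1)}2\Big)^2+x(x-1)^2\Big(1-\frac x4\Big).$$
For $x>3$, it is at least $1+(2-y)(3-y)\ge3/4$.

Finally, $2uy'=\bar x-y$ almost everywhere and $y(u_0)=0$. Hence
$$\int_{u_0}^{u_1}(2-y)(\bar x-y)\frac{du}u=4y(u_1)-y(u_1)^2\le4 .$$
Integrate (3) against $du/u$, use $c^2\int x^2\,du/u=\int S$, and substitute into (2). ∎

### Proof of Theorem 1(i)

Take finitely many instances in $\mathcal P(\Delta,\eta)$ with the same pairwise law, indexed by $i$, and a convex combination $H=\sum_ia_iz_i$. By (1), it suffices to bound $\|H\|$ from below. We may assume $\|H\|\le L^{-1/2}$. All $o(1)$ terms below depend only on $\Delta$.

Put $K=L^{1/8}$ and $w_i=v_i/\sigma_i^2$. Then
$$\|H\|\le K^{-4},\qquad \mathbb Ew_i\le\eta\le3K^{-4},\qquad 1-\eta\le\|z_i\|^2\le1 .$$
For a family $f=(f_i)$, write $\|f\|_a^2=\sum_ia_i\mathbb Ef_i^2$.

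After discarding a null set of surrogate values, the instances have the same margin $T$ at *every* pair. Indeed, each margin is weakly continuous in the two conditional reward laws. It suffices to keep those $\mathbf r$ whose tuple of conditional laws lies in the support of the law of that tuple.

Let $\theta^2=\mathbb ET(\mathbf R,\mathbf R')^2$, where $\mathbf R'$ is an independent copy. Since $|\tanh x|\le\min(1,|x|)$, we have $\theta\le\min(1,\sigma_i)$ for every $i$.

**Step 1: almost all variance lies at large values.** In this step put
$$d_i=z_i(\mathbf R)-z_i(\mathbf R'),\qquad V_i=w_i(\mathbf R)+w_i(\mathbf R').$$
Call a pair *clean* for $i$ if $d_i^2>16V_i$. The other pairs contribute at most $32\eta$ to $\mathbb Ed_i^2\ge2(1-\eta)$, so clean pairs have positive probability. On them, Lemma 1(i) gives
$$Td_i\ge\tfrac12|d_i|\tanh(\sigma_i|d_i|/2)>0 .$$
In particular $\theta>0$, and $|z_i|\le\Delta/\theta$. The latter bound holds for every compatible instance, so $g^\dagger$ is bounded.

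On clean pairs with $|d_i|\le2K/\theta$, concavity of $\tanh$ gives $Td_i\ge\theta d_i^2/(8K)$. Pairs that are not clean contribute at most $4\theta\sqrt{2\eta}$ to $\mathbb E|Td_i|$. Also $\sum_ia_i\mathbb E[Td_i]\le\sqrt2\,\theta\|H\|$ by Cauchy–Schwarz. Therefore
$$\sum_ia_i\,\mathbb E\big[d_i^2;\ |d_i|\le2K/\theta\big]\le32\eta+8K\big(\sqrt2\|H\|+4\sqrt{2\eta}\big)=O(1/K).$$

Let $G_i=\{|z_i|\le K/\theta\}$. Then $\Pr(G_i^c)\le K^{-2}$. As $z_i$ is centered, also $|\mathbb E[z_i;G_i]|\le1/K$. Pairs with both entries in $G_i$ contribute
$$2\Pr(G_i)\,\mathbb E[z_i^2;G_i]-2\big(\mathbb E[z_i;G_i]\big)^2$$
to the $i$th expectation above. Hence $\sum_ia_i\mathbb E[z_i^2;G_i]=O(1/K)$.

Put $\kappa=\sqrt K/\theta$. Since $\min(|z_i|,\kappa)^2\le z_i^2\mathbf 1_{G_i}+z_i^2/K$, we conclude that
$$\|\min(|z|,\kappa)\|_a=o(1).\tag{4}$$

**Step 2: the instances nearly share an order.** Let $\operatorname{med}(\mathbf r)$ be the conditional median of reward plus Gumbel noise in the first instance. If $\operatorname{med}(\mathbf r)\le\operatorname{med}(\mathbf r')$, the candidate at $\mathbf r$ loses with probability at least $1/4$, so $T(\mathbf r,\mathbf r')\le1/2$.

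Put $e_i=8\sqrt{w_i}$. If $z_i(\mathbf r)-z_i(\mathbf r')>e_i(\mathbf r)+e_i(\mathbf r')+\kappa$, then Lemma 1(i) applies with $D\ge\sigma_i\kappa\ge2$ and $\sqrt V\le D/8$. It gives $T(\mathbf r,\mathbf r')\ge\frac34\tanh1>\frac12$. Consequently, for every $i$,
$$\operatorname{med}(\mathbf r)\le\operatorname{med}(\mathbf r')\ \Longrightarrow\ z_i(\mathbf r)-e_i(\mathbf r)-\kappa\le z_i(\mathbf r')+e_i(\mathbf r').\tag{5}$$

Breaking ties at random, write $\operatorname{med}(\mathbf R)=\Gamma(U)$, with $U$ uniform on $(0,1)$ and $\Gamma$ nonincreasing. Define the nonincreasing functions
$$\begin{aligned}F_i^+(u)&=\sup\{(z_i-e_i-\kappa)_+(\mathbf r):\operatorname{med}(\mathbf r)\le\Gamma(u)\},\\ F_i^-(u)&=\sup\{(-z_i-e_i-\kappa)_+(\mathbf r):\operatorname{med}(\mathbf r)\ge\Gamma(1-u)\},\end{aligned}$$
with $\sup\emptyset=0$. By (5), almost surely at $\mathbf R$,
$$\begin{aligned}(z_i-e_i-\kappa)_+&\le F_i^+(U)\le(z_i+e_i)_+,\\ (-z_i-e_i-\kappa)_+&\le F_i^-(1-U)\le(-z_i+e_i)_+ .\end{aligned}$$
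Since $\|e_i\|\le8\sqrt\eta$, equation (4) implies
$$\|F^+(U)-z_+\|_a+\|F^-(1-U)-z_-\|_a=o(1).\tag{6}$$

Set
$$F_i=\frac{\sqrt{(F_i^+)^2+(F_i^-)^2}}{1+16\sqrt\eta}.$$
This function is nonincreasing, with $\int F_i^2\le1$ and $F_i\le2\Delta/\theta$. By (4) and (6), $\|F\|_a=1-o(1)$ and $\|\min(F,\kappa)\|_a=o(1)$.

Let $I=[u_0,u_1]$, where $u_1=\kappa^{-2}\le1/K$ and $u_0=u_1/\Delta^2$. For $u>u_1$ we have $F_i(u)\le u^{-1/2}\le\kappa$. Also $\int_0^{u_0}F_i^2\le4/K$. Hence
$$\|F\mathbf 1_{I^c}\|_a=o(1),\qquad \log(u_1/u_0)=2L.\tag{7}$$

**Step 3: compare opposite quantiles.** Given $U=u$, draw $\mathbf R^+$ from the conditional law of $\mathbf R$ at $u$, and $\mathbf R^-$ from its conditional law at $1-u$. We realize both as functions of $U$ and an independent random seed. From now on, put
$$d_i=z_i(\mathbf R^+)-z_i(\mathbf R^-),\quad V_i=w_i(\mathbf R^+)+w_i(\mathbf R^-),\quad \zeta=\frac{1-T(\mathbf R^+,\mathbf R^-)}2 .$$
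The losing probability $\zeta$ is the same in all instances. Since $I$ and $1-I$ are disjoint,
$$\mathbb E[V_i;\,U\in I]\le\eta,\qquad \mathbb E\Big[\Big(\sum_ia_id_i\Big)^2;\,U\in I\Big]\le2\|H\|^2.\tag{8}$$

By (6), up to an error of $\|\cdot\|_a$-norm $o(1)$,
$$d_i=F_i^+(U)+F_i^-(U)-F_i^+(1-U)-F_i^-(1-U).$$
For $U\in I$, monotonicity and the norm bounds give $F_i^\pm(1-U)\le2$. This event has probability $o(1)$. As $F_i\le F_i^++F_i^-$, it follows that
$$\|(F(U)-d)_+\mathbf 1\{U\in I\}\|_a=o(1).\tag{9}$$

Apply Lemma 1(ii) and (iii) with $t=\sqrt K$, and note that $t/\sigma_i\le\kappa$. We get
$$(\zeta-e^{-\sqrt K})(d_i-\kappa)_+^2\le V_i\mathbf 1\{d_i>0\},\tag{10}$$
$$(d_i)_-^2\le(1+o(1))\,\zeta V_i\mathbf 1\{d_i<0\}\qquad\text{when }\zeta\le1/K.\tag{11}$$

Define
$$h_i=\min\{F_i(U),(d_i-\kappa)_+\}\ \mathbf 1\{U\in I,\ \zeta\le1/K\}.$$
Taking the minimum lowers $F_i$ by at most $(F_i-d_i)_++\min(F_i,\kappa)$. By (8) and (10), the restriction $\zeta\le1/K$ removes squared norm at most $\eta/(K^{-1}-e^{-\sqrt K})=o(1)$. Together with (7) and (9), this shows that
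$$\|F(U)-h\|_a=o(1).\tag{12}$$

**Step 4: cancellation costs variance.** Put
$$A=\sum_ia_ih_i,\qquad S=\sum_ia_ih_i^2,\qquad B=\sum_ia_i(d_i)_- .$$
Then $\sum_ia_id_i\ge A-B$, and $1-o(1)\le\mathbb ES\le1$.

For each value of the seed, apply Lemma 2 with $\Lambda=2L$ and $c=(2L)^{-1/2}$. By (12), $\mathbb E\sqrt\delta\le\sqrt{\mathbb E\delta}=o(1)$. Averaging over the seed gives
$$\mathbb E[A\sqrt S]\ge(2-o(1))c=\frac{\sqrt2-o(1)}{\sqrt L}.\tag{13}$$

Wherever $S>0$, Jensen's inequality with (11), and then (10), give
$$B^2\le(1+o(1))\,\zeta\sum_{i:\,d_i<0}a_iV_i,\qquad \zeta S\le\sum_{i:\,d_i>0}a_iV_i+e^{-\sqrt K}S .$$
The two sums involve disjoint sets of instances. The arithmetic–geometric mean inequality therefore gives
$$B\sqrt S\le\frac{1+o(1)}2\Big(\sum_ia_iV_i+e^{-\sqrt K}S\Big)\mathbf 1\{U\in I\}.$$
By (8), $\mathbb E[B\sqrt S]\le\eta/2+o(L^{-1/2})$. Finally, Cauchy–Schwarz, (8) and (13) yield
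$$\sqrt2\,\|H\|\ge\mathbb E\Big[\sqrt S\sum_ia_id_i\Big]\ge\frac{\sqrt2-o(1)}{\sqrt L}-\frac\eta2 .$$
Divide by $\sqrt2$ and pass to the closure $\mathcal C$. ∎

### Proposition 1 (consistency)

Let $\hat T_M$ be the empirical margin. Let $\mathcal C_M$ be the closed convex hull of the $z_P$ over $P\in\mathcal P(\Delta,\eta)$ with the known surrogate law and $\|T_P-\hat T_M\|_\infty\le M^{-1/3}$. Let $\hat g_M$ be its element of least norm, or zero if it is empty.

By Hoeffding's inequality and Borel–Cantelli, almost surely $\mathcal C\subseteq\mathcal C_M$ for all large $M$. Then $\mathrm{PCC}(\hat g_M)\ge\|\hat g_M\|$, as in (1).

Shift all oracles into $[0,\Delta]$. The tuples of conditional laws with $\bar v\le\eta\sigma^2$ form a weakly compact set, on which $T_P$ is continuous. The admitted instances have $T_P\to T$ uniformly, so eventually $\sigma_P\ge\|T_P\|\ge\theta/2$. On that region $z_P$ is also continuous. Thus every limit point of admitted $z_P$ lies in $\mathcal C$. It follows that $\mathcal C_M$ lies within distance $o(1)$ of the convex set $\mathcal C$ as $M\to\infty$, and $\|\hat g_M\|\to\|g^\dagger\|$. ∎

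### Lemma 3 (realizing monotone profiles)

Let $b=\lceil\Delta^{12}\rceil$ and set $\varphi(0)=\varphi(1)$. Let $J\in\{0,\dots,N\}$ satisfy $\Pr(J\ge j)=b^{1-2j}$ for $1\le j\le N$. The state at level $k$ consists of $b^{2k}$ independent copies of $J$. Define
$$Y_{\varphi,k}=\log\sum_{l=1}^{b^{2k}}b^{4J_l}e^{\varphi(J_l)},\qquad c_k=(4k+1)\log b .$$

(i) Both $Y_{\varphi,k}$ and $\varphi(k)+c_k$ lie in $[\varphi(1),\varphi(N)+6N\log b]$. This interval has length at most $\Delta/2+O(L^3)\le\Delta$.

(ii) We control three groups of summands.

- Some $J_l$ exceeds $k$ with probability at most $1/b$.
- The number of $J_l$ equal to $k$ is binomial with mean in $[b-1/b,b]$. By Chebyshev's inequality, it is $b(1+O(b^{-1/4}))$ except with probability $b^{-1/2}$.
- The summands with $J_l<k$ have expected total at most $e^{\varphi(k)}\sum_{j<k}b^{2k+1+2j}\le2b^{-2}e^{\varphi(k)+c_k}$. Their total is at most $b^{-1}e^{\varphi(k)+c_k}$ except with probability $2/b$.

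The error is therefore $O(b^{-1/4})$ outside an event of probability $O(b^{-1/2})$, and is always at most $\Delta$. Its $L^2$ norm is $O(\Delta b^{-1/4})=O(\Delta^{-2})$.

(iii) Put $\Phi(t)=-\log\mathbb E\exp(-t\,b^{4J}e^{\varphi(J)})$, an increasing bijection of $[0,\infty)$. The clock of a level-$k$ candidate exceeds $t$ with probability
$$\mathbb E\exp(-te^{Y_{\varphi,k}})=\exp(-b^{2k}\Phi(t)).$$
Applying $\Phi$ to every clock preserves their order. The transformed clocks are independent exponentials with rates $b^{2k}$, whatever $\varphi$ is. ∎

### Proof of Theorem 1(ii)

In both Sections 4.1 and 4.2, $\langle\chi_i,\chi_j\rangle=e^{-|i-j|/L}$. Since $\sum_{j\in\mathbb Z}e^{-|j|/L}=\coth(1/(2L))$,
$$\|\chi_i\|=1,\qquad \langle\chi_i,\bar\chi\rangle\le\alpha^2,\qquad \|\bar\chi\|\le\alpha,\qquad \mathbb E\chi_i\le L^{-1/2}.\tag{14}$$
All profiles in those sections are bounded by $2st_n^{-1/2}/\alpha=O(L\Delta e^{-\sqrt L})=o(\Delta)$. There are $2n+1\le3L^2$ levels. We take a candidate to consist of its surrogate value, its level and its state from Lemma 3. The base law is then common to the family.

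Now take the family of Section 4.1. By Lemma 3, its ranking laws agree, and each member has $\bar v=O(\Delta^{-4})$ and $\sigma=(1+o(1))s$. As $s\to\infty$, the family lies in $\mathcal P(\Delta,\Delta^{-4})$. The average of its $2n$ conditional means is
$$\bar\mu=\frac s2\big(\bar\chi(R)-\bar\chi(-R)\big)+O(L^3).$$
The two terms have disjoint supports, so $\|\bar\mu\|\le s\alpha/\sqrt2+O(L^3)=(1+o(1))s/\sqrt L$.

For any composition $g$, Cauchy–Schwarz bounds the family average of $\sigma\cdot\mathrm{PCC}(g)$ by $\|\bar\mu\|$. The learner's output has the same law on all members. Hence some member has expected correlation at most $(1+o(1))/\sqrt L$. ∎

### Proof of Theorem 1(iii)

Take the profiles of Section 4.2. They are nondecreasing in the level, because
$$\bar\chi(j+1)\ge e^{1/L}\bar\chi(j)\quad(1\le j<n),\qquad \frac{1+1/(4L)}{1-1/(4L)}\le e^{1/L}.$$
Lemma 3 therefore gives oracles of range at most $\Delta$ with identical ranking laws.

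*Unexplained variance.* By (14),
$$\mathbb E\operatorname{Var}(\varphi_{i,\xi}\mid R)\le s^2\gamma\Big(1+\frac1{4L}\Big)^2\Big\|\chi_i+\frac{\bar\chi}\alpha\Big\|^2\le s^2\gamma\Big(1+\frac1{4L}\Big)^2(2+2\alpha).$$
The right side is $(1+o(1))\,2\alpha s^2=(1+o(1))\sqrt{8/L}\,s^2$. Also $\mathbb E\varphi_{i,\xi}^2\ge(1-\gamma)s^2$ and $|\mathbb E\varphi_{i,\xi}|\le2s/\sqrt L$, so $\operatorname{Var}(\varphi_{i,\xi})\ge(1-o(1))s^2$.

Passing from the profile to the oracle changes $\sqrt{\bar v}$ and $\sigma$ by $O(L^3)=o(sL^{-1/4})$. Every member thus has $\bar v/\sigma^2\le(1+o(1))\sqrt{8/L}$.

*Gain.* Since $\gamma/\alpha=1-\gamma$, the conditional means satisfy, uniformly in $j$,
$$\frac1n\sum_{i=1}^n\mu_{i,\xi}(j)=-\frac{s(1-\gamma)}{4L}\,\xi_j\bar\chi(j)+O(L^3).$$
Let $\nu\in\mathbb R^{\{0,\dots,n\}}$ be nonzero with $\sum_j\nu_j=0$. Choose $\xi$ with $\xi_j\nu_j=|\nu_j|$ for $j\ge1$. We have $\bar\chi(j)\ge1/n$ for $j\ge1$, and $|\nu_0|\le\sum_{j\ge1}|\nu_j|$. Hence
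$$\frac1n\sum_{i=1}^n\sum_{j=0}^n\nu_j\mu_{i,\xi}(j)\le\Big(-\frac{s(1-\gamma)}{4Ln}+O(L^3)\Big)\sum_{j\ge1}|\nu_j|<0,\tag{15}$$
because $s=e^{\sqrt L}$ exceeds every fixed power of $L$.

The density of a surrogate tilt is a function of $R$. Its gain is therefore exactly $\sum_j\nu_j\mu(j)$, with $\nu_j=q_g(R=j)-p_1(R=j)$. This vector is nonzero whenever $g$ is nonconstant and $\beta>0$. By (15), the gain is negative on some member.

For a ranking learner, $\mathbb E\nu$ is the same on all members. Either it is zero, or (15) applies to it. In both cases some member has nonpositive expected gain. ∎

### Corollary 1

Choose $\Delta$ large enough for Theorem 1(iii) to apply. Use (15) with $\nu_j=p_1(R=j)(g(j)-\mathbb Eg)$, unless this vector is zero. In either case some member has $\operatorname{Cov}(g,\mu)=\operatorname{Cov}(g,R^*)\le0$. Expand the two variances and use $\operatorname{Var}(\mu)=\sigma^2-\bar v$. ∎

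### Proof of Theorem 2

Take the instance of Section 4.3, fix $m$ and $\Delta$, and let $\tau\downarrow0$. Normalize $g(0)=0$. Groups with two or more nonzero surrogate values have probability $O(\tau^2)$. Uniformly on the compact class of compositions, the PL loss is therefore
$$\text{const}+m\sum_{r=1}^2\Pr(R=r)\,f_r(g(r))+O(\tau^2),$$
where the constant does not depend on $g$. Here $f_r$ is the expected loss for one candidate with $R=r$ among $m-1$ candidates with $R=0$.

A candidate of weight $W=e^{R^*}$ is among the last $j$ of such a group with probability
$$\lambda_j(W)=\prod_{a=j}^{m-1}\frac a{a+W}.$$
Differentiating the log-likelihood gives
$$1+f_r'(\log x)=\sum_{j=1}^m\mathbb E[\lambda_j(W)\mid R=r]\,\frac x{x+j-1}.\tag{16}$$
This is strictly increasing in $x$. For deterministic $W=x$, the sum equals one, since its terms are the probabilities of the possible positions. As $\lambda_j$ is nonincreasing in $W$, we get $f_1'(0)\le0$ and $f_2'(-2)\le0$.

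For $r=1$, use $\lambda_m=1$ and $\mathbb E[\lambda_j\mid R=1]\ge j/(m\Delta)$. Then (16) is at least
$$\frac x{x+m-1}\Big(1+\frac{m-1}{2\Delta}\Big),$$
which equals one at $x=2\Delta$. The minimizer $y_1$ of $f_1$ thus lies in $[0,\log(2\Delta)]$.

For $r=2$, the inequality $(1+e^{-2}/a)^2\le1+1/a$ gives $\lambda_j(e^{-2})\ge\sqrt{j/m}$. At least a third of the indices satisfy $j\le m/2$. For $x\le1$, (16) is therefore at least
$$\frac{0.9x}m\sum_{j=1}^m\sqrt{\frac mj}\ge0.9x\Big(1+\frac{\sqrt2-1}3\Big)>1.02x .$$
Taking $x=0.99$ shows that the minimizer $y_2$ of $f_2$ lies in $[-2,-0.01]$.

The scores $(0,y_1,y_2)$ have range less than $\Delta$, so they are feasible. By uniform convergence of the rescaled loss, $g_{\mathrm{PL}}(r)\to y_r$. Since $0<\mu(1)\le\Delta$ and $\mu(2)=1$,
$$\lim_{\tau\downarrow0}\frac{\operatorname{Cov}(g_{\mathrm{PL}},R^*)}\tau=y_1\mu(1)+200\Delta\log(2\Delta)\,y_2\le-\Delta\log(2\Delta)<0 .$$

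Finally, $v(1)\le\Delta$ and $v(2)=81$, so $\bar v/\tau=O(\Delta\log\Delta)$. Also $\lim_{\tau\downarrow0}\sigma^2/\tau\ge(1-1/\Delta)(\Delta-2)^2>0.8\Delta^2$. Any sufficiently small $\tau$ proves the theorem, with $C$ independent of $m$ and $\Delta$. ∎
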